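# Path Entropy Bounds on the VC Dimension of ReLU Networks with Applications to Extremal and Sparse Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known upper bounds on the VC dimension of ReLU networks count activation patterns one layer at a time and ignore how the layers are wired together. They determine the largest VC dimension $d(W,L)$ of a network with $W$ parameters and $L$ layers at best up to a constant factor. We prove an upper bound for arbitrary acyclic architectures with unrestricted real weights. Its leading term is the number of trainable parameters times the entropy of a random path from a parameter to the output. Together with a matching construction, it gives
$$d(W,L)=(1+o(1))\,\lfloor L/2\rfloor\,W\log_2W\qquad\text{for all }2\le L\le W^{o(1)}.$$
Layerwise counting thus overestimates the capacity of deep networks by a factor of two. When each path meets boundedly many trainable neurons, we obtain the exact asymptotics for all $2\le L=o(W)$. For sparse networks the improvement is by an unbounded factor, and we determine the largest VC dimension, with its leading constant, under fan-in and fan-out constraints.

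## 1 Introduction

The VC dimension governs the number of samples needed to learn a class of classifiers without distributional assumptions [1]. For ReLU networks it is also the standard source of lower bounds on approximation error [13, 19] and on the size required for memorization [16]. Its analysis has recently been carried over to transformers [18]. A basic question is therefore how large the VC dimension can be for a given number of parameters and layers, and which wiring achieves this.

For threshold networks with $W$ parameters, the largest VC dimension is of order $W\log W$. The upper bound is due to Cover [6] and Baum and Haussler [4], and the lower bound to Maass [10] and Sakurai [14]. For ReLU networks, depth matters. Improving on [3, 8], Bartlett, Harvey, Liaw, and Mehrabian [2] showed that the largest VC dimension $d(W,L)$ over all acyclic architectures with $W$ parameters and $L$ layers satisfies
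$$c\,WL\log(W/L)\le d(W,L)\le C\,WL\log W. \tag{1}$$
For $L\to\infty$ with $L\le W^{o(1)}$, their proofs give $c=1/16-o(1)$ and $C=1+o(1)$. To our knowledge, the true constant has remained undetermined. Their upper bound applies Warren's theorem [17] to each layer in turn, so it cannot distinguish densely wired layers from sparsely wired ones with the same numbers of neurons and parameters.

This paper makes three contributions. The first is an upper bound that depends on the wiring. Its leading term is
$$H=\sum_vP_v\log\frac{\pi(v)P}{P_v},$$
where $P_v$ of the $P$ trainable parameters belong to neuron $v$, and $\pi(v)$ counts the paths from $v$ to the output. The closest earlier use of paths is in [2, Section 3], where they bound the number of pieces of a network with one real input. A VC bound requires a count in $P$ variables, with a loss per variable that does not grow with $P$. Proposition 2.3 supplies it.

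The second contribution is the asymptotic value of $d(W,L)$ for every $2\le L\le W^{o(1)}$. For growing $L$ the constant in (1) is $1/2$. For fixed $L$, only every second layer adds to the leading term. We also remove the gap between $\log(W/L)$ and $\log W$ in (1) for networks in which few layers are trained.

The third contribution concerns sparse architectures. If the fan-in is at most $s$, the factor $\log W$ in (1) can be replaced by $\log(sL)$. If hidden neurons have bounded fan-out, any depth $L=o(\log W/\log\log W)$ gives asymptotically no more capacity than a single hidden layer.

Section 2 proves the general upper bound, and Section 3 determines $d(W,L)$. Sections 4 and 5 treat fan-in and fan-out constraints. Notation is collected in Appendix A, and the deferred proofs in Appendix B.

### 1.1 Main Definitions

We use the network model of [2], and additionally allow parameters to be frozen.

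**Definition 1.1.** An *architecture* $\mathcal G$ is a finite directed acyclic graph with at least one edge, no parallel edges, and a single sink $o$. Its sources are *inputs*, and its other vertices are *neurons*. Neurons other than $o$ are *hidden*. The parameters of a neuron are its bias and the weights of its incoming edges. Each parameter is either *trainable* or frozen at a given real value.

The *preactivation* of a neuron is its bias plus the weighted sum of the values of its in-neighbors. The value of a hidden neuron is $\rho(t)=\max\{t,0\}$ applied to its preactivation. The network outputs the label $1$ if the preactivation of $o$ is positive, and $0$ otherwise.

The *size* $W$ is the number of parameters. The *depth* $L$ is the largest number of neurons on a directed path. We write $P_v$ for the number of trainable parameters of $v$, and assume $P=\sum_vP_v\ge1$. The *trainable depth* $D\le L$ is the largest number of neurons with $P_v>0$ on a directed path.

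**Definition 1.2.** The growth function $\Gamma_{\mathcal G}(m)$ is the largest number of labelings of $m$ points obtained by varying the trainable parameters over $\mathbb R$. The VC dimension $\mathrm{VC}(\mathcal G)$ is the largest $m$ with $\Gamma_{\mathcal G}(m)=2^m$. We let $d_D(W,L)$ be the maximum of $\mathrm{VC}(\mathcal G)$ over all architectures of size at most $W$, depth at most $L$, and trainable depth at most $D$. Thus $d(W,L)=d_L(W,L)$.

**Definition 1.3.** Let $\pi(v)$ be the number of directed paths from the neuron $v$ to $o$, with $\pi(o)=1$, and put $\Pi=\sum_v\pi(v)$. The *path entropy* of $\mathcal G$ is
$$H=\sum_{v:\,P_v>0}P_v\log\frac{\pi(v)P}{P_v}.$$

To explain the name, draw a trainable parameter uniformly, and then draw a path from its neuron to $o$ uniformly. The resulting path has Shannon entropy $H/P$. In particular,
$$0\le H\le P\log\Pi. \tag{2}$$

## 2 ReLU Networks with Arbitrary Connectivity

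Our general upper bound reads as follows.

**Theorem 2.1.** *Let $\mathcal G$ be an architecture and set $\Delta=PL\log(2D)$. For all $m\ge P$ and $\varepsilon\in(0,1]$,*
$$\log\Gamma_{\mathcal G}(m)\le(1+\varepsilon)H+2P\log\frac mP+\frac{16\Delta}{\varepsilon}. \tag{3}$$
*Moreover,*
$$\mathrm{VC}(\mathcal G)\le H+24\sqrt{H\Delta}+48\Delta. \tag{4}$$

*Proof.* See Sections 2.1 and 2.2. ∎

The path entropy is the sum of $\sum_vP_v\log(P/P_v)$ and $\sum_vP_v\log\pi(v)$. The first part already appears in the counting argument for threshold networks [4]. The second is the additional contribution of the ReLU, and it vanishes when the neurons form a tree.

Suppose that layer $j$ has $k_j$ neurons and that the first $j$ layers have $P_{\le j}$ trainable parameters. The growth function bound in [2, Theorem 6] leads to the main term $\sum_jP_{\le j}\log k_j$. Describing a path by its starting layer and by the neuron it uses in each layer, if any, gives
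$$H\le\sum_jP_{\le j}\log(1+k_j)+P\log L.$$
So $H$ never exceeds the layerwise term by more than $O(PL)$, and it can be much smaller. We do not claim that every architecture attains $H$.

### 2.1 Sign Patterns of Nested Polynomial Tests

We first treat an abstract setting, in which each polynomial may depend on the outcomes of earlier tests.

**Definition 2.2.** Let $\mathcal T$ be a finite set of *tests* with a strict partial order $\prec$. For $T\subseteq\mathcal T$, put
$${\downarrow}T=\{u:u\prec t\text{ for some }t\in T\}.$$
A *test system* of degree $D\ge1$ assigns to each $t\in\mathcal T$ and each $\sigma\in\{\pm1\}^{\downarrow\{t\}}$ a real polynomial $p_{t,\sigma}(\theta_1,\dots,\theta_P)$ of degree at most $D$. If $\sigma$ is defined on a larger set, $p_{t,\sigma}$ refers to its restriction. The *pattern* of $\theta\in\mathbb R^P$ is the unique $\sigma\in\{\pm1\}^{\mathcal T}$ such that $\sigma_t=1$ if and only if $p_{t,\sigma}(\theta)>0$.

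**Proposition 2.3.** *Consider a test system, a real number $R\ge2$, and an integer $K$. Suppose that the tests have integer ranks $r(t)<K$ and the variables have integer ranks $r_j\le K$ such that*

*(a) $u\prec t$ implies $r(u)<r(t)$, and $\sum_{u\prec t}R^{r(u)}\le R^{r(t)}$ for every $t$;*

*(b) $p_{t,\sigma}$ involves only variables $\theta_j$ with $r_j\le r(t)$;*

*(c) $\sum_{t\in\mathcal T}R^{r(t)}\le PR^K$.*

*Then the number of patterns is at most*
$$e^P\,(2eD^2R)^{\sum_{j=1}^P(K-r_j)}.$$

As in the classical arguments of Milnor [11] and Warren [17], we charge each pattern to a critical point at which at most $P$ tests vanish. Describing that point requires only the outcomes of the predecessors of those tests. We count these outcomes recursively, at each stage dropping the equations of highest rank and keeping all others. This resembles Khovanskii's elimination of one equation at a time [9]. The order of elimination is what prevents a low-rank test from being charged for the predecessors of a high-rank one.

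We need two lemmata, the first of which is standard.

**Lemma 2.4.** *Let $p_1,\dots,p_s$ be polynomials of degree at most $D$ on $\mathbb R^n$, whose gradients are linearly independent at every point of their common zero set $V$. For almost every $c\in\mathbb R^n$, the function $\|\theta-c\|^2$ has at most $D^{2n}$ local minimizers on $V$.*

*Proof.* See Appendix B.1. ∎

To apply it, we put the system in general position. Fix one point $\theta$ for each pattern, and replace every $p_{t,\sigma}$ by $p_{t,\sigma}-\eta_t$ with $\eta_t>0$. If the $\eta_t$ are small enough, the fixed points keep their patterns, so the number of patterns does not decrease. By Sard's theorem, we may choose them such that $(\eta_t)_{t\in T}$ is a regular value of the original map $(p_{t,\sigma})_{t\in T}$ for all $T$ and $\sigma$. We therefore assume from now on:

**(G)** For all $T$ and $\sigma$, the gradients of the $p_{t,\sigma}$, $t\in T$, are linearly independent at every common zero of these polynomials.

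Let $\mathcal T_k$ be the set of tests of rank at most $k$, and let $\nu_k$ be the number of variables of rank at most $k$. Call $Y\subseteq\mathcal T$ *closed* if ${\downarrow}Y\subseteq Y$. For $S\subseteq\mathcal T$, a closed set $Y\supseteq{\downarrow}S$, and $\sigma\in\{\pm1\}^Y$, define
$$\mathcal F(S,\sigma)=\{\theta:\ p_{t,\sigma}(\theta)=0\text{ for }t\in S,\ \ \sigma_up_{u,\sigma}(\theta)\ge0\text{ for }u\in Y\}.$$
Let $N(S,Y)$ be the number of $\sigma\in\{\pm1\}^Y$ for which this set is nonempty.

Since ${\downarrow}T$ is closed, we can put $n(T)=N(T,{\downarrow}T)$. Note that $n(\emptyset)=1$. By (b) and (G),
$$T\subseteq\mathcal T_k\ \text{ and }\ n(T)>0\quad\Longrightarrow\quad|T|\le\nu_k. \tag{5}$$

**Lemma 2.5.** *If $Y\supseteq{\downarrow}S$ is closed and $S\cup Y\subseteq\mathcal T_k$, then*
$$N(S,Y)\le(2D^2)^{\nu_k}\sum_{Z\subseteq Y\setminus S}n(S\cup Z).$$

*Proof.* By (b), we may work in $\mathbb R^{\nu_k}$. Choose $c$ such that the conclusion of Lemma 2.4 holds for each of the finitely many sets
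$$V(T,\tau)=\{\theta:p_{t,\tau}(\theta)=0\text{ for }t\in T\},\qquad T\subseteq\mathcal T_k,\quad\tau\in\{\pm1\}^{\downarrow T}.$$
For each $\sigma$ counted by $N(S,Y)$, pick a point $\theta$ of $\mathcal F(S,\sigma)$ nearest to $c$. Set
$$Z=\{u\in Y\setminus S:p_{u,\sigma}(\theta)=0\},\qquad T=S\cup Z.$$
We have ${\downarrow}T\subseteq Y$. Let $\tau$ be the restriction of $\sigma$ to ${\downarrow}T$. Then $\theta\in\mathcal F(T,\tau)$. Hence, given $Z$, there are at most $n(T)$ possibilities for $\tau$, and $|T|\le\nu_k$ by (5).

The inequalities indexed by $Y\setminus T$ are strict at $\theta$. All other constraints defining $\mathcal F(S,\sigma)$ hold with equality throughout $V(T,\tau)$. A neighborhood of $\theta$ in $V(T,\tau)$ therefore lies in $\mathcal F(S,\sigma)$, so $\theta$ is a local minimizer of the distance to $c$ on $V(T,\tau)$. Given $Z$ and $\tau$, there are thus at most $D^{2\nu_k}$ possibilities for $\theta$.

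Finally, $\sigma$ is determined by $T$, $\theta$, and its at most $\nu_k$ signs on $T\cap Y$. To see this, traverse $Y$ in an order compatible with $\prec$. For $u\notin T$, the signs already recovered identify the polynomial $p_{u,\sigma}$, and $\sigma_u$ is the sign of the nonzero number $p_{u,\sigma}(\theta)$. Multiplying the counts and summing over $Z$ proves the lemma. ∎

*Proof of Proposition 2.3.* Define
$$\omega_k(T)=\prod_{t\in T}R^{r(t)-k},\qquad\beta_k=\max_{T\subseteq\mathcal T_k}\frac{n(T)}{\omega_k(T)}.$$
If $k$ is below all ranks, then $\beta_k=1$ and $\nu_k=0$. Since $\omega_{k-1}(T)=R^{|T|}\omega_k(T)$, relation (5) gives
$$n(T)\le\beta_{k-1}R^{\nu_{k-1}}\omega_k(T)\qquad\text{for all }T\subseteq\mathcal T_{k-1}.$$
Insert this into Lemma 2.5 and use $\sum_{Z\subseteq Y}\omega_k(Z)=\prod_{u\in Y}(1+R^{r(u)-k})$. Whenever $Y\supseteq{\downarrow}S$ is closed and $S\cup Y\subseteq\mathcal T_{k-1}$, we obtain
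$$N(S,Y)\le(2D^2R)^{\nu_{k-1}}\,\beta_{k-1}\,\omega_k(S)\,\exp\Big(\sum_{u\in Y}R^{r(u)-k}\Big). \tag{6}$$

Now let $T\subseteq\mathcal T_k$ with $n(T)>0$, and take $S=T\cap\mathcal T_{k-1}$ and $Y={\downarrow}T$. Dropping equations can only increase the count, so $n(T)\le N(S,Y)$. The dropped tests have rank exactly $k$, so $\omega_k(S)=\omega_k(T)$. By (a) and (5), we have $Y\subseteq\mathcal T_{k-1}$ and
$$\sum_{u\in Y}R^{r(u)-k}\le\sum_{t\in T}R^{r(t)-k}\le|T|\le\nu_k.$$
Hence (6) yields
$$\beta_k\le e^{\nu_k}(2D^2R)^{\nu_{k-1}}\beta_{k-1}. \tag{7}$$

Every pattern is counted by $N(\emptyset,\mathcal T)$. Apply (6) with $k=K$, use (c), and iterate (7):
$$N(\emptyset,\mathcal T)\le e^P(2D^2R)^{\nu_{K-1}}\beta_{K-1}\le e^P\prod_{k<K}(2eD^2R)^{\nu_k}.$$
It remains to note that $\sum_{k<K}\nu_k=\sum_j(K-r_j)$. ∎

### 2.2 Proof of Theorem 2.1

Fix points $x_1,\dots,x_m$ with $m\ge P$. The tests are the pairs $(i,v)$ with $i\in[m]$ and $v$ a neuron. We set $(i,u)\prec(i,v)$ if $u\ne v$ and there is a directed path from $u$ to $v$. Tests with different $i$ are incomparable.

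Let $p_{(i,v),\sigma}$ be the preactivation of $v$ on $x_i$ when the activation function of each upstream neuron $u$ is replaced by the identity if $\sigma_{(i,u)}=1$, and by zero otherwise. This is a polynomial in the trainable parameters of $v$ and its upstream neurons. Each monomial comes from a path and contains at most one parameter per neuron on that path, so the degree is at most $D$. By induction along the graph, the pattern of $\theta$ records exactly which preactivations of the actual network are positive. In particular, it determines the $m$ labels.

We next choose the ranks. Let $U$ be the number of neurons, and put
$$R=(2eD^2)^{1/\varepsilon},\qquad a_v=\frac{P_v+1/U}{\pi(v)}.$$
In topological order, let $w(v)=R^{r(v)}$ be the least integer power of $R$ such that
$$w(v)\ge a_v+2\sum_{u\to v}w(u), \tag{8}$$
where the sum runs over the neurons with an edge into $v$. Give the rank $r(v)$ to all tests $(i,v)$ and to all trainable parameters of $v$.

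Ranks increase strictly along edges, which gives (b) and the first part of (a). For the second part, induction shows that the total of $w$ over the neurons upstream of $v$ is at most $\sum_{u\to v}2w(u)\le w(v)$. In particular, $\sum_vw(v)\le2w(o)$. Let $R^K$ be the least integer power of $R$ with $R^K\ge2mw(o)/P$. Then (c) holds, and all ranks are below $K$.

Minimality in (8) gives $w(v)\le Ra_v+2R\sum_{u\to v}w(u)$. Expanding this inequality along paths,
$$w(o)\le R(2R)^{L-1}\sum_v\pi(v)a_v=R(2R)^{L-1}(P+1)\le(2R)^LP.$$
Thus $R^K\le m(2R)^{L+1}$, while $w(v)\ge P_v/\pi(v)$. Since $2eD^2R=R^{1+\varepsilon}$, Proposition 2.3 shows that the logarithm of the number of labelings is at most
$$P\log e+(1+\varepsilon)\sum_vP_v\log\frac{R^K}{w(v)}\le P\log e+(1+\varepsilon)\Big(H+P\log\frac mP+P(L+1)\log(2R)\Big).$$
We have $\log(2R)\le3.5\log(2D)/\varepsilon$ and $(1+\varepsilon)(L+1)\le4L$. This proves (3).

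For (4), let $m=\mathrm{VC}(\mathcal G)$, which is finite by (3). If $m<P$, then $m\le\Delta$ and we are done. Otherwise, the inequality $\log t\le t$ gives
$$2P\log\frac mP=2P\log\frac{\varepsilon m}{4P}+2P\log\frac4\varepsilon\le\frac{\varepsilon m}2+\frac{8\Delta}\varepsilon.$$
By (3), we get $(1-\varepsilon/2)m\le(1+\varepsilon)H+24\Delta/\varepsilon$, and therefore
$$m\le(1+3\varepsilon)H+48\Delta/\varepsilon.$$
Take $\varepsilon=4\sqrt{\Delta/H}$ if $H\ge16\Delta$, and $\varepsilon=1$ otherwise. Both cases give (4). ∎

## 3 Networks with Prescribed Size and Depth

We now determine the extremal function in (1).

**Theorem 3.1.** *Let $W$, $L\ge2$, and $D\ge1$ vary so that $W/L\to\infty$ and $\log(2D)=o(\log(W/L))$. Then*
$$d_D(W,L)=(1+o(1))\,\lfloor L/2\rfloor\,W\log(W/L). \tag{9}$$
*In particular, if $W\to\infty$, $L\ge2$, and $\log L=o(\log W)$, then*
$$d(W,L)=(1+o(1))\,\lfloor L/2\rfloor\,W\log W. \tag{10}$$

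*Proof.* Relation (10) is the case $D=L$ of (9). The two inequalities in (9) are shown in Sections 3.1 and 3.2. ∎

For example, networks with one and with two hidden layers both have largest VC dimension $(1+o(1))W\log W$, and a third hidden layer doubles it. The upper bound allows arbitrary skip connections, while the extremal networks use none.

One case of (1) remains open. If all layers are trainable and $L=W^{1-o(1)}$ with $L=o(W)$, Theorem 2.1 does not decide between $\log(W/L)$ and $\log W$. The only obstruction left in our bound is the factor $\log(2D)$, which comes from Lemma 2.4.

### 3.1 Proof of the Upper Bound in Theorem 3.1

Put $h=\lfloor L/2\rfloor\ge L/3$. A path from a neuron to $o$ has at most $L-1$ edges. Its odd-numbered edges, of which there are at most $h$, cover all of its vertices except possibly $o$. In an acyclic graph without parallel edges, a path is determined by its vertex set. Hence
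$$\Pi\le\sum_{j=0}^h\binom Wj\le\Big(\frac{eW}h\Big)^h.$$
By (2), $H\le hW\log(3eW/L)$. Also, $\Delta\le3hW\log(2D)=o(hW\log(W/L))$. The claim follows from (4). ∎

### 3.2 Proof of the Lower Bound in Theorem 3.1

We use the sawtooth function $\zeta(t)=\operatorname{dist}(t,2\mathbb Z)$, familiar from [12, 15]. For every positive integer $F$,
$$\zeta(Ft)=\rho(Ft)+2\sum_{i=1}^{F-1}(-1)^i\rho(Ft-i)\quad(t\in[0,1]),\qquad\zeta(F\zeta(t))=\zeta(Ft)\quad(t\in\mathbb R). \tag{11}$$

Bit extraction [2, 3] reads $B$ bits from a weight by means of a function with about $2^B$ pieces. Separately, the constructions for threshold networks [10, 14] store order $\log M$ bits per weight in a layer of $M$ neurons. The next lemma obtains both amounts from the same weights, with no constant-factor loss.

**Lemma 3.2.** *Let $\lambda\ge10$, $B\ge0$, $M$, and $q$ be integers such that $\lambda^7\le M\le2^\lambda$ and $q$ is a positive multiple of $\lambda$. There are $\gamma\in\mathbb R^M$ and a finite set $\mathcal Q\subseteq\mathbb R^q\times\mathbb R^M$ with*
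$$|\mathcal Q|\ge(1-5/\lambda)\,qM\,(B+\log M-7\log\lambda)$$
*and the following property. For every labeling of $\mathcal Q$ there is $A\in\mathbb R^{M\times q}$ such that, for all $(x,u)\in\mathcal Q$, the number*
$$z=\langle\gamma,\rho(Ax+u)\rangle$$
*lies in $[0,1]$, and $\zeta(2^Bz)>1/2$ if and only if $(x,u)$ has label $1$.*

*Proof.* See Appendix B.2. ∎

Let $h=\lfloor L/2\rfloor$, $\eta=1/\log(W/L)$, and
$$q=\lambda=\lceil\log W\rceil,\qquad M=\Big\lfloor\frac{(1-\eta)W}{\lambda+3}\Big\rfloor,\qquad F=2^{\lfloor\log(\eta W/(2L))\rfloor},\qquad B=(h-1)\log F.$$
For $W/L$ large, $F\ge2$ and Lemma 3.2 applies.

The first layer computes $\rho(Ax+u)$. Its $b$-th neuron is connected to the $\lambda$ inputs $x$ and to the input $u_b$. The second layer is a single neuron computing $z$. We append $h-1$ pairs of layers, of widths $F$ and $1$, each computing $t\mapsto\zeta(Ft)$ by (11). The single neurons have preactivations in $[0,1]$, where $\rho$ is the identity. The last of them is the output, and we lower its bias by $1/2$.

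This network has depth $2h\le L$ and computes $\zeta(2^Bz)-1/2$. It shatters $\mathcal Q$ with only $A$ trainable, so its trainable depth is $1$. Its size is
$$M(\lambda+3)+1+(h-1)(3F+1)\le(1-\eta)W+4hF\le W.$$
Finally,
$$\lambda M=(1-o(1))W,\qquad\log F=(1-o(1))\log\frac WL,\qquad\log M-7\log\lambda=(1-o(1))\log W.$$
Thus $|\mathcal Q|\ge(1-o(1))\,hW\log(W/L)$. ∎

## 4 Networks with Bounded Fan-in

The extremal networks of Section 3 contain neurons of fan-in close to $W$. We next limit the fan-in of all neurons, including the output.

**Theorem 4.1.** *Every architecture with fan-in at most $s$ satisfies*
$$\mathrm{VC}(\mathcal G)=O\big(PL\log(2sL)\big).$$
*Moreover, let $s\to\infty$, $\log L=o(\log s)$, and $s^2\le W\le s^L/2$. The largest VC dimension of an architecture with size at most $W$, depth at most $L$, and fan-in at most $s$ is*
$$(1+o(1))\,(L-1)\,W\log s.$$

*Proof.* Counting paths backward from $o$ gives $\Pi\le Ls^{L-1}$. Both upper bounds follow from (2) and (4).

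For the lower bound, let $\lambda=\lceil L\log W\rceil$. Since $\log W\le L\log s$, we have $\lambda=s^{o(1)}$. Let $k$ be the least integer with $W\le s^{k+1}/2$. Then $2\le k\le L-1$ and $W>s^k/2$. Put
$$M=\min\{s^k,\lfloor W/\lambda^2\rfloor\},\qquad F=2^{\lfloor\log(s/\lambda^2)\rfloor},\qquad B=(L-1-k)\log F,$$
and let $q$ be the largest multiple of $\lambda$ with $qM\le(1-1/\lambda)W$. For large $s$, Lemma 3.2 applies, and
$$M\ge\frac{s^k}{4\lambda^2},\qquad qM\ge(1-2/\lambda)W,\qquad q\le\max\{s/2,2\lambda^2\}\le s-1.$$

The first layer computes $\rho(Ax+u)$ with fan-in $q+1$. Layers $2,\dots,k$ form a summation tree of fan-in at most $s$ for $z$, with $\lceil M/s^{j-1}\rceil$ neurons in layer $j$. There are finitely many points and labelings, so sufficiently large biases keep all neurons of the tree in their linear range. Then $z$ is an affine function of the at most $s$ neurons in layer $k$.

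Layers $k+1,\dots,L-1$ have $F$ neurons each, fully connected to the preceding layer. Each of these layers implements one application of (11), with the linear combination absorbed into the next layer. The output computes $\zeta(2^Bz)-1/2$.

Besides the $qM$ entries of $A$, the network has
$$O(M+L+LFs)=O(LW/\lambda^2)=o(W/\lambda)$$
parameters, so its size is eventually at most $W$. It shatters $\mathcal Q$, and
$$B+\log M-7\log\lambda\ge(L-1)\log s-O(L\log\lambda)=(1-o(1))(L-1)\log s.$$
The cardinality bound in Lemma 3.2 completes the proof. ∎

In this regime, the upper bound in (1) is too large by a factor of order $\log W/\log s$, which can be of order $L$.

## 5 Networks with Bounded Fan-out

Limiting the fan-out of hidden neurons has a stronger effect, even when the fan-in of all neurons and the fan-out of the inputs are unrestricted.

**Corollary 5.1.** *If an architecture has $U$ neurons and every hidden neuron has fan-out at most $s\ge1$, then*
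$$\mathrm{VC}(\mathcal G)=O\big(P\log U+PL\log(2sL)\big).$$
*Moreover, let $W\to\infty$, $L\ge2$, and $L\log(2sL)=o(\log W)$. The largest VC dimension of such an architecture with size at most $W$ and depth at most $L$ is $(1+o(1))W\log W$.*

*Proof.* Induction from the output gives $\pi(v)\le s^{L-1}$. Hence $H\le P\log U+PL\log s$, and both upper bounds follow from (4). The network of Section 3.2 with $L=2$ has hidden fan-out $1$ and gives the lower bound. ∎

At these depths, the linear growth of the VC dimension with $L$ in (1) therefore requires neurons whose values are reused many times.

## A Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbb F_2$ for the field with two elements. Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm. The function $\rho$ acts on vectors coordinatewise, and $e_a$ is the $a$-th standard basis vector. Constants implied by $O(\cdot)$ are absolute.

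## B Further Proofs

### B.1 Proof of Lemma 2.4

The claim is trivial if $V$ is empty or $n=0$. Otherwise $s\le n$, and $V$ is a smooth manifold of dimension $n-s$. Consider the map between $n$-dimensional manifolds
$$\Psi:V\times\mathbb R^s\to\mathbb R^n,\qquad\Psi(\theta,\xi)=\theta+\sum_i\xi_i\nabla p_i(\theta).$$
By Sard's theorem, almost every $c$ is a regular value of $\Psi$. Fix such a $c$. By the Lagrange multiplier rule, each local minimizer extends to a solution of
$$p_i(\theta)=0\quad(i\in[s]),\qquad\theta+\sum_i\xi_i\nabla p_i(\theta)=c.$$
These are $n+s$ polynomial equations of degree at most $D$ in $n+s$ unknowns.

At any solution, a vector in the kernel of the Jacobian is tangent to $V\times\mathbb R^s$ and is annihilated by $d\Psi$, so it is zero. By Bézout's theorem, a square polynomial system has at most as many solutions with nonsingular Jacobian as the product of its degrees [5, Section 11.5]. This gives at most $D^{n+s}\le D^{2n}$ solutions. ∎

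### B.2 Proof of Lemma 3.2

We begin with a matching lemma. Its proof is a Hall-type argument of the kind used for multiple-choice hashing [7].

**Lemma B.1.** *Let $G,J,Q$ be positive integers, $\lambda>1$, and $\Omega=[G]\times\mathbb F_2^J$. Suppose that $Q\le(1-1/\lambda)|\Omega|$ and $G\ge3\lambda\log|\Omega|$. There are masks $\mu_{p,g}\in\mathbb F_2^J$, for $p\in[Q]$ and $g\in[G]$, with the following property. For all $y_1,\dots,y_Q\in\mathbb F_2^J$, one can choose $g_1,\dots,g_Q\in[G]$ such that the pairs $(g_p,\,y_p+\mu_{p,g_p})$ are distinct.*

*Proof.* Draw the masks independently and uniformly. Say that $X\subseteq\Omega$ *traps* $p$ if there is $y\in\mathbb F_2^J$ with $(g,y+\mu_{p,g})\in X$ for all $g$. If the property fails, then by Hall's theorem there is $n\in[Q]$ and a set of cardinality $n-1$ that traps $n$ indices.

Fix $p$ and a set $X$ with $|X|\le Q$. A union bound over $y$ and the AM–GM inequality show that $X$ traps $p$ with probability at most
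$$2^J(|X|/|\Omega|)^G\le|\Omega|\,e^{-G/\lambda}\le|\Omega|^{-3.3}.$$
These events are independent for different $p$. For each $n$, there are at most $|\Omega|^{2n}$ choices of $X$ and of the $n$ indices. Since $|\Omega|\ge2$, the failure probability is at most $\sum_{n\ge1}|\Omega|^{-1.3n}<1$. ∎

We turn to Lemma 3.2 and call the elements of $\mathcal Q$ *queries*. It suffices to treat $q=\lambda$. For larger $q$, split the columns of $A$ into groups of $\lambda$, and use one copy of the queries for each group, with $x$ vanishing outside that group.

**Parameters.** Set
$$I=\lambda^3,\qquad J=\Big\lfloor\log\frac M{\lambda^6}\Big\rfloor,\qquad G=\Big\lfloor\Big(1-\frac2\lambda\Big)\frac M{I2^J}\Big\rfloor,\qquad Q=\Big\lfloor\Big(1-\frac1\lambda\Big)G\Big\rfloor2^J.$$
Then $1\le J\le\lambda$ and $M/(I2^J)\ge\lambda^3$. Consequently,
$$G\ge3\lambda^2\ge3\lambda\log(G2^J),\qquad IQ\ge(1-4/\lambda)M. \tag{12}$$
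Fix masks as in Lemma B.1.

**Rows.** The rows of $A$ and the corresponding entries of $\gamma$ are of three kinds:

- *Main rows* $(i,g,c)\in[I]\times[G]\times\mathbb F_2^J$ have coefficient $16^i$.
- *Correction rows* $(a,p,j)\in[\lambda-1]\times[Q]\times[J]$ have coefficient $-1$.
- Two *constant rows* have zero entries in $A$ and coefficients $1$ and $-1$.

Their numbers are at most $(1-2/\lambda)M$, $M/\lambda$, and $M/\lambda$, respectively. Any remaining rows have coefficient $0$.

A query can add any constant $\kappa$ to $z$, by giving the constant rows the offsets $u_b=\kappa$ and $u_b=-\kappa$. Multiplying a query by a positive number multiplies $z$ by the same number. A query can also *disable* a row by giving it a sufficiently negative offset. We specify below one matrix for each of the finitely many labelings, independently of these negative offsets, so a single choice of them works for all labelings.

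**Labels.** Write each *position* $t\in[IQ]$ as $t=I(p-1)+i$, with *block* $p\in[Q]$ and *level* $i=i(t)\in[I]$. To each pair $(a,t)\in[\lambda-1]\times[IQ]$ we will attach $J$ coarse queries and $B$ fine queries. Fix a labeling, and let $y_{a,t}\in\mathbb F_2^J$ be the labels of the coarse queries.

Choose $\varphi_{a,t}\in[0,1]$ such that, for $k\in[B]$, we have $\zeta(2^k\varphi_{a,t})>1/2$ exactly when the $k$-th fine query has label $1$. Such a number exists by backward induction on $k$. Indeed, every point of $(0,1)$ has one preimage under $s\mapsto\zeta(2s)$ in $(0,1/2)$ and one in $(1/2,1)$. Put
$$\varphi_{a,0}=0,\qquad\delta_{a,t}=16^{-i(t)}(\varphi_{a,t}-\varphi_{a,t-1}),$$
so that $|\delta_{a,t}|\le1/16$.

**Entries of the main rows.** For each $a$ and each level $i$, apply Lemma B.1 to the $Q$ vectors $y_{a,t}$ with $i(t)=i$. This assigns to the position $t=I(p-1)+i$ a main row
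$$b(a,t)=(i,\ g,\ y_{a,t}+\mu_{p,g})\qquad\text{for some }g\in[G].$$
For fixed $a$, these rows are distinct. Set
$$A_{b(a,t),\,a}=-t+\delta_{a,t}.$$
All other main rows have the entry $-IQ-1$ in column $a$. Every main row has the entry $0$ in column $\lambda$.

Suppose that $x-e_a$ is a multiple of $e_\lambda$ and that a main row receives the offset $t+1/2$. Its preactivation is then positive exactly when it is one of $b(a,1),\dots,b(a,t)$. For $t'\le t$, the row $b(a,t')$ contributes
$$16^{i(t')}\big(t-t'+\tfrac12+\delta_{a,t'}\big) \tag{13}$$
to $z$.

**Fine queries.** Take $x=e_a$, give all main rows the offset $t+1/2$, and disable the correction rows. Add the constant $-\sum_{t'\le t}16^{i(t')}(t-t'+1/2)$, which does not depend on the labeling. By (13),
$$z=\sum_{t'\le t}16^{i(t')}\delta_{a,t'}=\varphi_{a,t}.$$
The $k$-th fine query is this query multiplied by $2^{k-B}$. It satisfies $z\in[0,1]$ and $\zeta(2^Bz)=\zeta(2^k\varphi_{a,t})$, as required.

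**Coarse queries.** Let $t=I(p-1)+i$ and $j\in[J]$, and take $x=e_a+te_\lambda$. Give the offset $t+1/2$ to the main rows $(i',g,c)$ with $c_j\ne(\mu_{p,g})_j$, and the offset $0$ to the correction row $(a,p,j)$. Disable all other main and correction rows.

The set of enabled main rows depends only on $(p,j)$. By (13), the enabled rows $b(a,t')$ with $t'$ in a block before $p$ contribute a total of $\alpha+\alpha't\ge0$. Here $\alpha$ and $\alpha'$ depend on $(a,p,j)$ and the labeling, but not on $i$. Give the correction row $(a,p,j)$ the entry $\alpha$ in column $a$, the entry $\alpha'$ in column $\lambda$, and zeros elsewhere. It cancels this total at every position of block $p$.

For $t'$ in block $p$, the row $b(a,t')$ is enabled exactly when $(y_{a,t'})_j=1$. Add the constant $16^i/4$ and multiply the query by $2^{-B}16^{-i}$. The result is the $j$-th coarse query, and it satisfies
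$$2^Bz=\frac14+\sum_{n=0}^{i-1}(y_{a,t-n})_j\,16^{-n}\Big(n+\frac12+\delta_{a,t-n}\Big).$$
The terms with $n\ge1$ are nonnegative and sum to at most $\sum_{n\ge1}(n+1)16^{-n}<1/7$. The term with $n=0$ vanishes if $(y_{a,t})_j=0$ and lies in $[7/16,9/16]$ otherwise. Thus $2^Bz\in[1/4,1/2)$ for the label $0$, and $2^Bz\in(1/2,1)$ for the label $1$. Since $\zeta$ is the identity on $[0,1]$, the coarse queries are also labeled correctly.

**Number of queries.** Neither $\gamma$ nor the queries depend on the labeling. The queries are distinct, because every labeling of their indices is realized. By (12) and $J\ge\log M-7\log\lambda$, their number is
$$(\lambda-1)\,IQ\,(J+B)\ge(1-5/\lambda)\,\lambda M\,(B+\log M-7\log\lambda).\qquad∎$$
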